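\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[#1\right]}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ld}{L_{\mathrm{DSIC}}}
\newcommand{\Lb}{L_{\mathrm{BIC}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An entropy bound on seller revenue in auctions with correlated buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a seller who faces buyers with arbitrarily correlated valuations,
may hold private data about them, and is restricted to ex post individually
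rational mechanisms. For a single object, let $W<\infty$ be the expected
highest valuation, and let $h$ be the entropy of this valuation given its
owner's identity, the other valuations and the data. We prove that the
surplus $L$ left unextracted by a Bayesian incentive compatible mechanism
with non-negative revenue satisfies $L(3+\log(W/L))\geq e^{h-1}$, and that
this is asymptotically tight. For dominant strategy mechanisms we find the
exact bound, answering a question of Tamuz.

We then determine the value of $R$ nats of optimally chosen data, as
$R\to\infty$. For bounded valuations with a joint density of finite entropy,
and any downward closed feasibility constraint, the least unextracted surplus
is asymptotic to $\Gamma e^{-R-1}$ for dominant strategy mechanisms and to
$\Gamma e^{-R-1}/R$ for Bayesian ones, where $\Gamma$ is an infimum of
geometric expectations. Under the same assumptions, these two rates hold up
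to constants in combinatorial auctions.
\end{abstract}

\section{Introduction}
Consider a seller who offers an object to several potential buyers. The
buyers' valuations may be correlated with each other, and with data that only
the seller sees. What a buyer keeps in such an auction is called an
information rent. We ask how large it must be, given the amount of
information that is really private to the buyer.

With one buyer and no data, a posted price is optimal
(Myerson~\cite{myerson}). Tamuz~\cite{tamuz} shows that its revenue is at
least $1/e$ times the geometric expectation $\geo{V}=\exp\E{\log V}$ of the
valuation, and asks whether entropy yields a bound in the other direction:
how much can the seller earn if $V$ has expectation $1$ and entropy at least
$h$? Elmachtoub, Gupta and Hamilton~\cite{egh} give upper and lower bounds in
terms of other statistics of the valuation.

Under correlation it is not clear that any such bound should exist. Cr\'emer
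and McLean~\cite{cm} and McAfee and Reny~\cite{mr} show that side bets
typically let the seller extract all, or almost all, of the surplus, even
when the correlation is weak. These bets expose buyers to losses, and we rule
them out by requiring ex post individual rationality. Bayesian mechanisms
remain powerful even so. Fu, Liaw, Lu and Tang~\cite{fllt} show that they can
earn arbitrarily more than dominant strategy mechanisms. They bound the ratio
when payments are non-negative and the conditional distributions are regular,
or are mixtures of few regular distributions.

We show that entropy limits revenue under every correlation structure, with
no regularity assumption, and even if the seller may pay the buyers. Let $W$
be the expected highest valuation, let $h$ be its entropy given everything
else, and let the \emph{loss} $L$ be $W$ minus the revenue. Every Bayesian
incentive compatible mechanism with non-negative revenue has
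\[
  L\Big(3+\log\frac WL\Big)\ \geq\ e^{h-1},
\]
whatever the number of buyers. There are examples in which $L/W\to0$ and the
ratio of the two sides tends to one, so the logarithm is needed. For dominant
strategy mechanisms it disappears, and we find the largest possible revenue
for each $W$ and $h$. The case of one buyer answers the question
of~\cite{tamuz}.

These bounds are tight for specially chosen distributions. Our main result is
that, once the seller is well informed, an entropic quantity determines the
loss for \emph{every} bounded distribution with a joint density of finite
entropy. We allow any downward closed constraint on the set of buyers served,
and let the seller choose any signal whose mutual information with the
valuations is at most $R$. As $R\to\infty$ the least loss is asymptotic to
\[
  \frac{\Gamma}{e}\,e^{-R}\quad\text{(dominant strategies)},\qquad
  \frac{\Gamma}{e}\,\frac{e^{-R}}{R}\quad\text{(Bayesian)}.
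\]
The constant $\Gamma$ is an infimum of geometric expectations; for a single
object it is the exponential of a conditional entropy. The exponent does not
depend on the number of buyers, since the same data can price all of them at
once. Also, the advantage of Bayesian mechanisms is a factor of $(1+o(1))R$
for all of these distributions and constraints. With one buyer, this is the
gain from keeping the data secret. The two rates persist, up to constants,
when buyers have multi-dimensional valuations. The optimal signals are
designed for the purpose, so these results give the limits of what data can
do, and not the value of a typical data set.

Our proofs borrow several ideas. Conditioning on the identity of the highest
buyer and on the other valuations is due to Ronen~\cite{ronen}. Fu et
al.~\cite{fllt} integrate over downward deviations, and use a secret random
set to catch lies; the latter is a form of probabilistic
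verification~\cite{cesy,bk}. We obtain the factor $R$ by making the density
of this set, and its spread, secret as well. For one buyer and dominant
strategies, our asymptotic formula is an analogue of the tightness of
Shannon's lower bound in rate--distortion theory~\cite{lz}. Using one modular
sum for many receivers is familiar from index coding~\cite{bbjk}. Information
constraints also appear in Bergemann, Shen, Xu and Yeh~\cite{bsxy} and in
Eilat, Eliaz and Mu~\cite{eem}. There they restrict what the buyer reports,
while here they restrict only the seller's outside data.

\section{Definitions and results}
There are $n$ buyers with non-negative valuations $V=(V_1,\ldots,V_n)$ of
finite expectation. Buyer $i$ observes only $V_i$. The seller observes a
signal $S$, with values in a standard Borel space. The joint distribution of
$(V,S)$ is arbitrary and commonly known. The sets of buyers that can be
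served together form a family $\cF$, which is closed under taking subsets and
contains a non-empty set. For a \emph{single object}, $\cF$ consists of the
sets of size at most one.

A \emph{mechanism} maps reports $b\in[0,\infty)^n$ and a signal $s$,
measurably, to a random set in $\cF$ and to payments of either sign. Let
$x_i(b,s)$ be the probability that $i$ is served, let $t_i(b,s)$ be the
expected payment of $i$, and let $u_i=b_ix_i-t_i$. Throughout, mechanisms are
\emph{ex post individually rational}: $u_i(b,s)\geq0$ for all $i$, $b$ and
$s$. A mechanism is \emph{dominant strategy incentive compatible} (DSIC) if
\begin{align}\label{eq:ic}
  u_i(v,s)\ \geq\ u_i(z,v_{-i},s)+(v_i-z)\,x_i(z,v_{-i},s)
\end{align}
for all $i,v,s$ and $z\geq 0$. It is \emph{Bayesian incentive compatible}
(BIC) if, for all $i$, almost every $v_i$ and all $z\geq0$, Eq.~\ref{eq:ic}
holds in expectation over $(V_{-i},S)$ given $V_i=v_i$.

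Let $X(v)$ be the set $A\in\cF$ that maximizes $\sum_{i\in A}v_i$. Ties are
broken by a fixed order in which $\emptyset$ is last, so $X(v)\neq\emptyset$.
The surplus, revenue and loss are
\[
  W=\E{\sum_{i\in X(V)}V_i},\qquad \Rev=\E{\sum_i t_i(V,S)},\qquad L=W-\Rev .
\]
Thus $L=U+D$, where $U=\sum_i\E{u_i(V,S)}\geq0$ is the buyers' rent and
$D=W-\sum_i\E{V_ix_i(V,S)}\geq 0$ is the deadweight loss.

Logarithms are natural. We write $I(V;S)$ for mutual information, and
$h(Y\mid Z)$ for conditional differential entropy, which is $-\infty$ if
there is no conditional density. We will use Gibbs' inequality: if
$\psi\geq0$ is a function that may depend on $Z$, and $\int\psi\leq C$, then
\begin{align}\label{eq:gibbs}
  h(Y\mid Z)\ \leq\ \log C-\E{\log\psi(Y)} .
\end{align}

Entropy and incentives are linked by the measure of the lower reports with
which a buyer would still have been served:
\[
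  \rho_i(v,s)=\int_0^{v_i}x_i(z,v_{-i},s)\,dz .
\]

\begin{lemma}\label{lem:rent}
In a DSIC mechanism, $x_i$ is non-decreasing in $v_i$ and $\rho_i\leq u_i$.
In a BIC mechanism, for almost every $v_i$ and all $0\leq z<v_i$,
\begin{align}\label{eq:lie}
  \E{x_i(z,V_{-i},S)\mid V_i=v_i}\ \leq\
  \frac{\E{u_i(V,S)\mid V_i=v_i}}{v_i-z},
\end{align}
and for every $a>0$,
\begin{align}\label{eq:volume}
  \E{\sum_{i\in X(V)}\rho_i(V,S)}\ \leq\ aU+e^{-a}W .
\end{align}
\end{lemma}
\begin{proof}
In a DSIC mechanism $u_i$ is convex in $v_i$ with subgradient $x_i$. Hence
$x_i$ is non-decreasing and $u_i(v,s)=u_i(0,v_{-i},s)+\rho_i(v,s)$.

Eq.~\ref{eq:lie} follows by dropping the non-negative term $u_i(z,V_{-i},S)$
from the BIC constraint. For Eq.~\ref{eq:volume}, split the integral that
defines $\rho_i$ at $(1-e^{-a})V_i$. By Eq.~\ref{eq:lie} the lower part has
expectation at most $a\,\E{u_i(V,S)}$. The upper part is at most $e^{-a}V_i$.
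Sum the first bound over all $i$, and the second over $i\in X(V)$.
\end{proof}

We begin with a single object. Let $J$ be the member of $X(V)$, and let
\[
  h=h(V_J\mid J,V_{-J},S).
\]

\begin{theorem}\label{thm:bic}
Suppose that there is a single object and that $h>-\infty$. Then every BIC
mechanism with $\Rev\geq0$ has $L>0$ and
\[
  L\Big(3+\log\frac WL\Big)\ \geq\ e^{h-1}.
\]
\end{theorem}
\begin{proof}
Condition on $(J,V_{-J},S)$. Let $Y$ be the highest of the other valuations,
with $Y=0$ if $n=1$. Write $x(z)=x_J(z,V_{-J},S)$ and
$\rho(z)=\rho_J(z,V_{-J},S)$. For $a,\lambda>0$ define, on $z\geq Y$,
\[
  \psi(z)=\exp\Big(-\lambda\,x(z)\rho(z)-a\lambda\,(1-x(z))(z-Y)\Big).
\]
By convexity $\psi(z)\leq x(z)e^{-\lambda\rho(z)}+e^{-a\lambda(z-Y)}$. Since
$\rho'=x$ almost everywhere, $\int\psi\leq(1+1/a)/\lambda$.

When $J$ is not served, surplus of at least $V_J-Y$ is lost, so
$\E{(1-x(V_J))(V_J-Y)}\leq D$. Together with Eq.~\ref{eq:volume}, this gives
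$-\E{\log\psi(V_J)}\leq\lambda(aL+e^{-a}W)$. Choose $\lambda$ so that the
last expression equals $1$. Then Eq.~\ref{eq:gibbs} yields
\[
  e^{h-1}\ \leq\ (1+1/a)\,(aL+e^{-a}W).
\]
Letting $a\to\infty$ rules out $L=0$. For $a=1+\log(W/L)\geq1$, the right
side is at most $L(a+1+2/e)\leq L(3+\log(W/L))$.
\end{proof}

The left side of the theorem increases with $L$ on $(0,W]$, so this is an
upper bound on revenue. Its tightness is shown in Corollary~\ref{cor:tight}.
For dominant strategies we can give the exact bound. For $\theta\in(0,1)$ let
\[
  C_\theta=1+\theta(1-\theta)^{(1-\theta)/\theta}.
\]

\begin{theorem}\label{thm:dsic}
For a single object, every DSIC mechanism satisfies
\[
  \Rev\ \leq\ \inf_{0<\theta<1}\ \frac1\theta\Big(W-\frac{e^{h-1}}{C_\theta}\Big),
\]
and in particular $L\geq\frac12e^{h-1}$. For every $W>0$ and every real
$h<1+\log W$, the bound on $\Rev$ is attained by a posted price, for some
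distribution with these parameters that has one buyer and no signal.
\end{theorem}
\begin{proof}
We keep the conditioning and notation of the last proof. For $y\geq0$ let
\[
  \pi(y)=y\,x(Y+y)-\int_0^y x(Y+y')\,dy' .
\]
At $V_J=z=Y+y$, buyer $J$ pays at most $zx(z)-\rho(z)$, by
Lemma~\ref{lem:rent}. The others together pay at most $Y(1-x(z))$, by
individual rationality. The total is at most $Y+\pi(y)$.

Since $x$ is non-decreasing, there is a random variable $P\in[0,\infty]$ with
$\P{P\leq y}=x(Y+y)$ for almost every $y$. For such $y$ we have
$\pi(y)=\E{P\one{P\leq y}}$. Let
$\psi(Y+y)=\exp(-\lambda y+\lambda\theta\pi(y))$. By Jensen's inequality,
\[
  \int\psi\ \leq\ \sup_{p\geq 0}\int_0^\infty e^{-\lambda y+\lambda\theta p\one{p\leq y}}\,dy
  =\frac1\lambda\sup_{p\geq0}\big(1-e^{-p}+e^{-(1-\theta)p}\big)
  =\frac{C_\theta}{\lambda}.
\]
The last supremum is attained at $p_\theta=-\log(1-\theta)/\theta$. As
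$y-\theta\pi(y)\leq z-\theta(Y+\pi(y))$, we have
$-\E{\log\psi(V_J)}\leq\lambda(W-\theta\Rev)$. Optimizing $\lambda$ in
Eq.~\ref{eq:gibbs} gives $e^{h-1}\leq C_\theta(W-\theta\Rev)$, which is the
first claim. The second follows by letting $\theta\to1$.

Now let one buyer have the density
$\exp(-v+\theta p_\theta\one{v\geq p_\theta})/C_\theta$ on $[0,\infty)$, and
post the price $p_\theta$. Integration gives
\[
  \theta\Rev=p_\theta(1-1/C_\theta),\qquad W=1+\theta\Rev,\qquad h=1+\log C_\theta,
\]
so equality holds. The ratio $e^{h-1}/W$ is continuous in $\theta$, tends to
$1$ as $\theta\to0$, and tends to $0$ as $\theta\to1$. Rescaling the
valuation therefore reaches every pair $(W,h)$ in the statement.
\end{proof}

We now fix the distribution of $V$ and let the seller choose the signal. Let
$\Ld(R)$ and $\Lb(R)$ be the infima of the loss over all signals with
$I(V;S)\leq R$ and all DSIC, respectively BIC, mechanisms. From here on, $V$
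has a density $f$ on $[0,1)^n$ with $\int f\log f<\infty$.

Call a tuple $g=(g_1,\ldots,g_n)$ of non-negative measurable functions on
$[0,1)^n$ \emph{admissible} if $\int_0^1g_i(z,v_{-i})\,dz\leq1$ for all $i$
and $v_{-i}$. Define
\[
  \sigma_g(v)=\sum_{i\in X(v)}\frac1{g_i(v)},\qquad
  \Gamma=\inf_{g\text{ admissible}}\geo{\sigma_g(V)} .
\]
Taking $g_i=1$ shows that $\Gamma\leq n$. Since
$\int1/\sigma_g\leq\sum_i\int g_i\leq n$, Gibbs' inequality shows that
$\Gamma\geq e^{h(V)}/n>0$. For a single object it shows that the best $g_i$
are the conditional densities, so that $\log\Gamma=h(V_J\mid J,V_{-J})$.

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $V$ have a density of finite entropy on $[0,1)^n$, and let $\cF$ be
downward closed. Then, as $R\to\infty$,
\[
  \Ld(R)=(1+o(1))\,\frac\Gamma e\,e^{-R}
  \qquad\text{and}\qquad
  \Lb(R)=(1+o(1))\,\frac\Gamma e\,\frac{e^{-R}}R .
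\]
Both are achieved by mechanisms that always serve $X(V)$ when reports are
truthful, and never pay the buyers.
\end{theorem}

In both halves of the proof we partition $[0,1)^n$ into \emph{cells}
$c=\prod_i[c_i,c_i+1/N)$, where $c_i\in\{0,1/N,\ldots,1-1/N\}$.

\begin{proof}[Proof of the lower bounds]
Fix $\gamma>0$ and let $\eps=\gamma e^{-R}$. Suppose that along a sequence
$R\to\infty$ we have signals with $I(V;S)\leq R$, and either DSIC mechanisms
with $L\leq\eps$ or BIC mechanisms with $L\leq\eps/R$. We must show that
$\gamma\geq\Gamma/e$. We will extract a nearly admissible $g$ from each
mechanism, and use it to bound $I(V;S)$ from below.

Let $y_i(v,s)=\one{x_i(v,s)\geq1-1/R}$, and let
$r_i(v,s)=\int_0^{v_i}y_i(z,v_{-i},s)\,dz$, so that
$r_i\leq\rho_i/(1-1/R)$. Let $E$ be the set of $(v,s)$ at which $y_i=1$ for
all $i\in X(v)$. We first claim that
\begin{enumerate}
\item[(a)] $\P{(V,S)\notin E}=o(1/R)$;
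\item[(b)] $\E{\sum_{i\in X(V)}r_i(V,S)}\leq(1+o(1))\eps$;
\item[(c)] for each $i$ and each fixed $\eta\in(0,1)$,
  $r_i((V_i-\eta)_+,V_{-i},S)/\eps\to0$ in probability.
\end{enumerate}

For (a), let $\Delta(v)$ be the difference in surplus between $X(v)$ and the
next best set in $\cF$. The set $\{\Delta\leq t\}$ lies in finitely many
slabs and has volume $O(t)$. Since $\log f(V)$ is integrable,
\[
  \P{\Delta(V)\leq e^{-R/2}}\leq e^{R/4}\,O(e^{-R/2})+\P{\log f(V)>R/4}=o(1/R).
\]
Outside $E$ the served set differs from $X(v)$ with probability at least
$1/R$. So the event that $(V,S)\notin E$ and $\Delta(V)>e^{-R/2}$ has
probability at most $Re^{R/2}D=o(1/R)$.

Claim (b) follows from Lemma~\ref{lem:rent}, with $a=R+\log R$ in the BIC
case.

For (c), take $R\geq2$. In the BIC case Eq.~\ref{eq:lie} bounds the
expectation of the numerator by $2U\log(1/\eta)=o(\eps)$. In the DSIC case,
by monotonicity, the numerator is non-zero only if $y_i=1$ throughout
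$[V_i-\eta,V_i]$. This forces $u_i\geq\rho_i\geq\eta/2$, which has
probability at most $2U/\eta\to0$.

Now fix $N$ and $\delta\in(0,1)$. Since $V$ has a density, (c) remains true
with $\lfloor NV_i\rfloor/N$ in place of $(V_i-\eta)_+$. Hence there is a
positive $\kappa=o(\eps)$ such that
\[
  F=\{(v,s):\ r_i(\lfloor Nv_i\rfloor/N,v_{-i},s)\leq\kappa\text{ for all }i\}
\]
has probability tending to one. Let $p_i(v_{-i},s)$ be the largest
$p\in\{0,1/N,\ldots,1-1/N\}$ with $r_i(p,v_{-i},s)\leq\kappa$. On each cell
$c$ define
\[
  g_i=\delta+N\cdot\P{p_i(V^c_{-i},S)=c_i},
\]
where $V^c$ is uniform on $c$ and independent of $S$. The law of $V^c_{-i}$
does not depend on $c_i$, so $g/(1+\delta)$ is admissible. Thus
$\sigma=\sigma_g$ satisfies
\begin{align}\label{eq:sigma}
  \geo{\sigma(V)}\geq\frac{\Gamma}{1+\delta},\qquad
  \frac1{N+1}\leq\sigma\leq\frac n\delta .
\end{align}

Let $w=1$ on $F$ and $w=\delta/N$ elsewhere. Define the test function
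\[
  \varphi(v,s)=
  \begin{cases}
  \dfrac{\sigma w}{\eps}\exp\Big(-\dfrac1\eps\sum_{i\in X(v)}r_i\Big)&\text{on }E,\\[2mm]
  \delta&\text{elsewhere.}
  \end{cases}
\]
By (a), (b), Eq.~\ref{eq:sigma} and $\P{(V,S)\in F}\to1$,
\begin{align}\label{eq:true}
  \E{\log\varphi(V,S)}\ \geq\ R+\log\frac{\Gamma}{(1+\delta)e\gamma}-o(1).
\end{align}

We next bound the mean of $\varphi$ when its arguments are independent. Fix a
cell $c$ and a non-empty $A\in\cF$. Using the values of $g$ on $c$, let
$\sigma_A=\sum_{i\in A}1/g_i$ and $\alpha_i=1/(\sigma_Ag_i)$, so that
$\sum_{i\in A}\alpha_i=1$. By convexity, at points of $E$ with $v\in c$ and
$X(v)=A$,
\begin{align}\label{eq:split}
  \varphi\ \leq\ \frac{\sigma_A}\eps\sum_{i\in A}\alpha_i\,w\,y_i\,e^{-r_i/(\alpha_i\eps)} .
\end{align}
At points of $F$ with $v\in c$ we have $p_i\geq c_i$. If $p_i>c_i$, then
$v_i<p_i$ and so $r_i(v,s)\leq\kappa$. Hence
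$w\leq\delta/N+\one{p_i=c_i}+\one{r_i\leq\kappa}$ for all $v\in c$. Since
$y_i$ is the derivative of $r_i$ in $v_i$,
\[
  \int_{c_i}^{c_i+1/N}w\,y_i\,e^{-r_i/(\alpha_i\eps)}\,dv_i
  \ \leq\ \alpha_i\eps\big(\delta/N+\one{p_i=c_i}\big)+\kappa .
\]
The right side of Eq.~\ref{eq:split}, evaluated at $(V^c,S)$, therefore has
expectation at most
\[
  \frac{\sigma_A}\eps\sum_{i\in A}\alpha_i(\alpha_i\eps g_i+N\kappa)=1+o(1).
\]

Let $\bar f$ be obtained by averaging $f$ over each cell, and let $\bar V$
have density $\bar f$ and be independent of $S$. Let $\nu_N$ be the
probability of the cells on which $X$ is not constant. Summing over $c$, and
over the values $A$ that $X$ takes on $c$, we get
\begin{align}\label{eq:indep}
  \E{\varphi(\bar V,S)}\ \leq\ 1+\delta+2^n\nu_N+o(1).
\end{align}
The relative entropy of $(V,S)$ with respect to $(\bar V,S)$ is
$I(V;S)+\int f\log(f/\bar f)$. By Jensen's inequality it is at least
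$\E{\log\varphi(V,S)}-\log\E{\varphi(\bar V,S)}$. Letting $R\to\infty$ in
Eqs.~\ref{eq:true} and~\ref{eq:indep} gives
\[
  \log\frac{\Gamma}{(1+\delta)e\gamma}\ \leq\
  \int f\log(f/\bar f)+\log(1+\delta+2^n\nu_N).
\]
Let $N\to\infty$. The cells counted by $\nu_N$ meet finitely many fixed
hyperplanes, so $\nu_N\to0$. The integral is non-negative and equals
$\int f\log f-\int\bar f\log\bar f$. It tends to zero by Fatou's lemma, since
$\bar f\to f$ almost everywhere. Letting $\delta\to0$ yields
$\gamma\geq\Gamma/e$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Fix $\delta>0$ and an admissible $g$ with $\geo{\sigma_g(V)}<\Gamma+\delta$.
We simplify $g$ in three steps, each of which preserves both properties.
First replace $g_i$ by $(1-\eta)g_i+\eta$, for a small $\eta>0$. Then average
it over cells, for a large $N$; the averages converge almost everywhere and
$\sigma_g\leq n/\eta$, so Fatou's lemma applies. Finally round down, for a
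large integer $q$, so that $g_i=Nk_i(c)/q$ on each cell $c$, with $k_i(c)$ a
positive integer. Admissibility now says that $\sum_{c_i}k_i(c)\leq q$ for
each fixed $c_{-i}$. We write $\sigma=\sigma_g$, and keep $g$, $N$ and $q$
fixed.

\medskip\noindent\emph{A checksum.}
Let $v$ lie in the cell $c$. Cut $[c_i,c_i+1/N)$ into $q^{n-1}$ equal pieces,
and label the piece that contains $v_i$ by
$(\omega_{ij})_{j\neq i}\in\Z_q^{n-1}$. This label depends only on $v_i$. Cut
that piece into $k_i(c)$ equal intervals. Let $I_i(v)$ be the one that
contains $v_i$, and let $a_i$ be its index. Its length is
\[
  \ell_i(v)=q^{-n}/g_i(v).
\]
For fixed $c_{-i}$ there are at most $q$ pairs $(c_i,a_i)$, and we encode
them injectively by $\omega_{ii}\in\Z_q$. The checksum $\chi(v)\in\Z_q^n$ has
$j$th coordinate $\sum_i\omega_{ij}$.

For every $i$, the pair $(v_{-i},\chi(v))$ determines $c$ and all the
intervals $I_1(v),\ldots,I_n(v)$. Indeed, $v_{-i}$ gives $c_{-i}$ and the
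off-diagonal entries of all rows of $\omega$ other than the $i$th. The $i$th
coordinate of $\chi(v)$ then gives $\omega_{ii}$, hence $(c_i,a_i)$ and $c$.
From $c$ and $v_j$ we obtain $I_j(v)$ and $\omega_{jj}$ for each $j\neq i$.
The other coordinates of $\chi(v)$ now give the rest of row $i$, and so
$I_i(v)$.

\medskip\noindent\emph{The signal.}
Let $Q$ be a large integer, and set
\[
  H=\lceil Q/\log Q\rceil,\quad \mu=(\log Q)^2,\quad
  \Lambda=\log Q-5\log\log Q,\quad m(v)=\mu/\sigma(v).
\]
Cut $I_i(v)$ into $Q$ equal parts, numbered from the left. Let
$\tau_i(v)\in\{0,\ldots,Q-1\}$ be the number of the part that contains $v_i$,
and let $\hat v_i$ be its left endpoint. Let
$T(v)=\sum_i\tau_i(v)\in\Z_{Q+H}$.

In the DSIC case let $K=1$. In the BIC case let $\log K$ be uniform on
$[0,\Lambda]$. Let $\zeta$ be a standard exponential variable conditioned to
be at most $\log Q$, with $V$, $K$ and $\zeta$ independent. Put
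$\xi=\lfloor Km(V)\zeta\rfloor$. Then $\xi=O(Q/\log^2Q)$, so $0\leq\xi<H$ for
large $Q$. Let $B\subseteq\Z_{Q+H}$ contain $T(V)$, and contain every other
element independently with probability $1/K$. The signal is
\[
  S=\big(\chi(V),\ K,\ B,\ T(V)-\xi \bmod (Q+H)\big).
\]

Mutual information is at most the expected relative entropy of the law of $S$
given $V$ with respect to any fixed law. We use the law in which $K$ is
distributed as above, $B$ contains \emph{every} element independently with
probability $1/K$, and the other two components are uniform and independent.
Given $V$ and $K$, the checksum contributes $n\log q$, and $B$ contributes
$\log K$. The last component contributes $\log(Q+H)$ minus the Shannon
entropy of $\xi$. By Eq.~\ref{eq:gibbs}, the entropy of the integer part of a
variable is at least its differential entropy, which here is
$\log(Km(V))+h(\zeta)$. The terms $\log K$ cancel, and $h(\zeta)\to1$. Hence
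$I(V;S)\leq R_Q$, where
\begin{align}\label{eq:rate}
  R_Q=\log\frac{q^nQ\,\geo{\sigma(V)}}{e\mu}+o(1).
\end{align}

Let $\beta_i(b_{-i})=\inf\{z\geq0:i\in X(z,b_{-i})\}$. Note that $i\in X(b)$
whenever $b_i>\beta_i(b_{-i})$. Note also that $X(b)$ does not vary with
$b_i$ as long as it contains $i$.

\medskip\noindent\emph{Dominant strategies.}
From $V_{-i}$ and $S$ the seller computes all the intervals, all $\tau_j$
with $j\neq i$, and so the residue of $\tau_i-\xi$ modulo $Q+H$. As
$-H<\tau_i-\xi<Q$, this determines the integer $\tau_i-\xi$, and with it the
number
\[
  p_i=\hat V_i-\xi\,\ell_i(V)/Q\ \leq\ V_i .
\]
Apply the same computation to the reports $b_{-i}$, and set $p_i=\infty$ if
they are inconsistent with $S$. Serve $i$ if $i\in X(b)$ and $b_i\geq p_i$,
at the price $\max(\beta_i,p_i)$. This is feasible since $\cF$ is downward
closed. It is DSIC and individually rational, since each buyer faces a price
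that does not depend on that buyer's report. Under truthful reports $X(V)$ is
served, and since $\E{\xi\mid V}\leq m(V)$,
\begin{align}\label{eq:lossd}
  L\ \leq\ \E{\sum_{i\in X(V)}\frac{(\xi+1)\ell_i(V)}Q}
  \ \leq\ \frac{\mu+\E{\sigma(V)}}{q^nQ}=(1+o(1))\frac{\mu}{q^nQ}.
\end{align}

\medskip\noindent\emph{Bayesian mechanisms.}
Say that $b$ \emph{passes} if $b\in[0,1)^n$, $\chi(b)=\chi(V)$, $T(b)\in B$,
and $T(b)-(T(V)-\xi)$ is congruent to one of $0,\ldots,H-1$. The seller can
check this from $S$, and truthful reports always pass. If $b$ fails, nobody
is served or charged. If it passes, serve $X(b)$, and charge each $i\in X(b)$
\[
  \max\Big(\beta_i(b_{-i}),\ \hat b_i-\frac{m(b)\ell_i(b)}{(\Lambda-1)Q}\Big)\ \in\ [0,b_i].
\]

We show that truth is optimal for $i$ even conditionally on $V=v$. Let $u$ be
the truthful utility. Service never costs less than $\beta_i$, so no lie
helps if $u\geq v_i-\beta_i$. In the remaining case $i\in X(v)$ and $i$ pays
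the second term of the maximum. Writing $m=m(v)$ and $\ell=\ell_i(v)$, we
then have
\begin{align}\label{eq:u}
  u\ \geq\ \frac{m\ell}{(\Lambda-1)Q}.
\end{align}
A report $b=(z,v_{-i})$ can get $i$ served only if $\chi(b)=\chi(v)$ and
$i\in X(b)$. Then $b$ has the same cell, intervals and efficient set as $v$,
and so the same $m$ and $\ell$. Let $d=\tau_i(v)-\tau_i(b)$. If $d\leq0$, the
price does not fall. If $1\leq d<Q$, it falls by at most $d\ell/Q$.

In the latter case passing requires $\xi\geq d$, since otherwise the residue
of $\xi-d$ exceeds $H$. It also requires that $T(b)$, which differs from
$T(v)$, belong to $B$. Given $K$ these events are independent, with
probabilities at most $e^{-d/(Km)}$ and $1/K$. So $b$ passes with probability
at most
\begin{align}\label{eq:pass}
  \frac1\Lambda\int_1^\infty e^{-d/(km)}\,\frac{dk}{k^2}
  \ \leq\ \frac1\Lambda\min\Big(1,\frac md\Big).
\end{align}
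By Eq.~\ref{eq:u}, the expected utility of the lie is at most
\begin{align}\label{eq:nolie}
  \frac1\Lambda\min\Big(1,\frac md\Big)\Big(u+\frac{d\ell}Q\Big)
  \ \leq\ \frac u\Lambda+\frac{m\ell}{\Lambda Q}\ \leq\ u .
\end{align}
Thus the mechanism is BIC. Since $\mu/\Lambda\to\infty$, its loss satisfies
\begin{align}\label{eq:lossb}
  L\ \leq\ \frac{\E{\sigma(V)}+\mu/(\Lambda-1)}{q^nQ}
  =(1+o(1))\frac{\mu}{q^nQ\Lambda}.
\end{align}

By Eq.~\ref{eq:rate} we have
$\mu/(q^nQ)=(1+o(1))\geo{\sigma(V)}e^{-1-R_Q}$, as well as
$\Lambda/R_Q\to1$ and $R_{Q+1}-R_Q\to0$. Given $R$, take the largest $Q$ with
$R_Q\leq R$. Eqs.~\ref{eq:lossd} and~\ref{eq:lossb} give the upper bounds
with $\Gamma+\delta$ in place of $\Gamma$, and $\delta$ was arbitrary.
\end{proof}

The equal revenue distribution, which is extremal in~\cite{tamuz}, also
explains the factor $R$. A buyer who chooses how far to understate is solving
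a monopoly problem: the gain is the size of the lie times the probability
that it succeeds. The signal makes this probability follow an equal revenue
curve over most scales (compare Eqs.~\ref{eq:lie} and~\ref{eq:pass}). Such a
curve has a logarithmically large area, although no single lie gains much.

\begin{corollary}\label{cor:tight}
There is a sequence of single object auctions with two buyers and no signal,
and BIC mechanisms for them, in which $L/W\to0$ and the ratio of the two
sides in Theorem~\ref{thm:bic} tends to one.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to one buyer with $V_1$ uniform on $[1/2,1)$,
for which $\log\Gamma=h(V_1)$. This gives signals with
$h(V_1\mid S)\geq\log\Gamma-R$, and BIC mechanisms with
$L=(1+o(1))\Gamma e^{-1-R}/R$. Therefore
\[
  L\Big(3+\log\frac WL\Big)=(1+o(1))\,\Gamma e^{-1-R}
  \leq(1+o(1))\,e^{h(V_1\mid S)-1}.
\]
Now replace the signal by a second buyer, whose valuation is an injective
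Borel encoding of $S$ into $[0,1/2)$, and who is never served or charged.
Then $h=h(V_1\mid S)$, and $W$ and $L$ are unchanged.
\end{proof}

Finally we consider buyers with several parameters. Partition the $n$
coordinates of $V$ among the buyers. Each buyer observes and reports its own
coordinates, and values $A\in\cF$ at the sum of those that belong to $A$.
Incentive compatibility and individual rationality now refer to a buyer's
whole report and total utility. If coordinates are buyer--item pairs, this
covers additive and unit demand buyers. If they are buyer--bundle pairs, and
$\cF$ allows disjoint bundles with at most one per buyer, it covers general
combinatorial auctions.

\begin{theorem}\label{thm:multi}
In this model, let the vector $V$ of all coordinates have a density of finite
entropy on $[0,1)^n$. Then $\Ld(R)=\Theta(e^{-R})$ and
$\Lb(R)=\Theta(e^{-R}/R)$ as $R\to\infty$, with constants that depend on the
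distribution and on $\cF$.
\end{theorem}
\begin{proof}
Considering lies in a single coordinate shows that Lemma~\ref{lem:rent} still
holds, with $u_i$ the utility of the owner of coordinate $i$, with
conditioning on all of that owner's coordinates, and with $nU$ in place of
$U$. The proof of the lower bounds used incentives only through this lemma.
Those bounds therefore hold with $\Gamma/n$ in place of $\Gamma$.

For the upper bounds let $\opt(b)=\sum_{i\in X(b)}b_i$, and let $\opt_j(b)$
be the value of $\opt$ when the coordinates of buyer $j$ are set to zero. Use
the earlier signal without the checksum, with $m=\mu$ and
$T(v)=\lfloor Q\,\opt(v)/n\rfloor\in\{0,\ldots,Q-1\}$. The same computation
gives $I(V;S)\leq\log(Q/\mu)+O(1)$.

Both mechanisms either serve and charge nobody, or serve $X(b)$ and charge
each buyer $j$ so that $u_j(b,S)=\opt(b)-\max(\opt_j(b),p)$, for a reserve
$p\leq\opt(b)$. In the second event, if the true profile is $v$ and only $j$
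deviates, the true utility of $j$ is
\[
  \sum_{i\in X(b)}v_i-\max(\opt_j(v),p)\ \leq\ \opt(v)-\max(\opt_j(v),p),
\]
with equality when $b=v$.

In the DSIC case the signal determines $p=n(T(V)-\xi)/Q$, and we serve $X(b)$
if $\opt(b)\geq p$. Truth yields the larger of zero and the right side above,
so it is dominant. Each buyer's rent is at most $n(\xi+1)/Q$, so
$L=O(\mu/Q)$.

In the BIC case we serve $X(b)$ if $b$ passes, with
$p=p(b)=\frac nQ\big(T(b)-\frac{\mu}{\Lambda-1}\big)$. If
$\opt_j(v)\geq p(v)$ then no lie helps. Otherwise Eq.~\ref{eq:u} holds with
$\ell=n$. A lie can then help only by lowering $T$ by some $1\leq d<Q$, in
which case it gains at most $dn/Q$ if it passes. Eqs.~\ref{eq:pass}
and~\ref{eq:nolie} apply unchanged, so the mechanism is BIC, and
$L=O(\mu/(Q\Lambda))$. Choosing $Q$ as before completes the proof.
\end{proof}

\section{Open questions}
Theorem~\ref{thm:bic} is shown to be tight only as the loss tends to zero. We
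do not know the largest Bayesian revenue for given $W$ and $h$, or whether it
depends on the seller's ability to pay the buyers.

It would also be interesting to find the constants in
Theorem~\ref{thm:multi}. In particular, does $\Ld(R)/\Lb(R)$ remain
asymptotic to $R$ when buyers have several parameters?

\begin{thebibliography}{99}
\bibitem{bk} I.~Ball and D.~Kattwinkel, Probabilistic verification in
mechanism design, arXiv:1908.05556.

\bibitem{bbjk} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram and T.~Kol, Index coding
with side information, IEEE Transactions on Information Theory 57 (2011).

\bibitem{bsxy} D.~Bergemann, J.~Shen, Y.~Xu and E.~M. Yeh, Mechanism design
with limited information: the case of nonlinear pricing, Cowles Foundation
Discussion Paper 1775 (2010).

\bibitem{cesy} I.~Caragiannis, E.~Elkind, M.~Szegedy and L.~Yu, Mechanism
design: from partial to probabilistic verification, ACM Conference on
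Electronic Commerce (2012).

\bibitem{cm} J.~Cr\'emer and R.~P. McLean, Full extraction of the surplus in
Bayesian and dominant strategy auctions, Econometrica 56 (1988).

\bibitem{eem} R.~Eilat, K.~Eliaz and X.~Mu, Bayesian privacy, Theoretical
Economics 16 (2021).

\bibitem{egh} A.~N. Elmachtoub, V.~Gupta and M.~L. Hamilton, The value of
personalized pricing, Management Science 67 (2021).

\bibitem{fllt} H.~Fu, C.~Liaw, P.~Lu and Z.~G. Tang, The value of information
concealment, ACM--SIAM Symposium on Discrete Algorithms (2018),
arXiv:1707.05875.

\bibitem{lz} T.~Linder and R.~Zamir, On the asymptotic tightness of the
Shannon lower bound, IEEE Transactions on Information Theory 40 (1994).

\bibitem{mr} R.~P. McAfee and P.~J. Reny, Correlated information and
mechanism design, Econometrica 60 (1992).

\bibitem{myerson} R.~B. Myerson, Optimal auction design, Mathematics of
Operations Research 6 (1981).

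\bibitem{ronen} A.~Ronen, On approximating optimal auctions, ACM Conference
on Electronic Commerce (2001).

\bibitem{tamuz} O.~Tamuz, A lower bound on seller revenue in single buyer
monopoly auctions, arXiv:1204.5551 (2012).
\end{thebibliography}

\end{document}
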